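\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Bagging powers of cross-validated bandwidths:\\ exact asymptotics and minimax optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barreiro-Ures et al.\ (2021) gave first-order formulae for the bias and variance of the bagged cross-validation bandwidth of a kernel density estimator, based on $N$ subsamples of size $m$ from $n$ observations. We expand the bias to every order that the smoothness of the density allows, find the asymptotic variance for all $m\to\infty$ and all $N$, and prove asymptotic normality. The variance contains a term that is missing from the earlier formula and can dominate it. The results hold for any power of the subsample bandwidths. Averaging fourth powers cancels the leading bias, whatever the kernel and density. With three derivatives, this reduces the relative error from $n^{-2/11}$ to the minimax rate $n^{-4/13}$. Finally, a version with a data-driven subsample size attains the best adaptive rate for every smoothness $9/4\le s<17/4$, and the information bound for every $s>17/4$.
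\end{abstract}

\section{Introduction}

Least squares cross-validation (Rudemo, 1982; Bowman, 1984) selects the bandwidth of a kernel density estimator without a pilot estimate or a reference density. The price is noise. As an estimator of the bandwidth that minimizes mean integrated squared error (MISE), it has relative error of order $n^{-1/10}$ (Hall and Marron, 1987). Remedies include partitioned cross-validation (Marron, 1987), smoothed cross-validation (Hall et al., 1992), indirect cross-validation (Savchuk et al., 2010) and bagging (Hall and Robinson, 2009).

This paper concerns bagging, which averages the rescaled cross-validation bandwidths of $N$ subsamples of size $m$. The most complete result on it that we know is Theorem~1 of Barreiro-Ures et al.\ (2021), which builds on Bhattacharya and Hart (2016). It states that the relative bias is of order $m^{-1/5}$ and that, whenever $m\to\infty$ and $m=o(n)$, the relative variance is asymptotic to
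\begin{equation}\label{old}
Am^{-1/5}\{N^{-1}+(m/n)^2\}
\end{equation}
for a constant $A$. Balancing the two gives a relative error of order $n^{-2/11}$. In both papers the moments are computed for an approximating or limiting random variable. This matters in bagging, because a term that is negligible for one subsample need not be negligible after averaging.

Faster rates are known for selectors of other types, including $n^{-1/2}$ for smooth densities (Chiu, 1991; Hall et al., 1991). Lower bounds are due to Hall and Marron (1991) and Fan and Marron (1992). Closer to bagging, Wang and Lindsay (2015) minimize a risk estimate for a reduced sample size and extrapolate the minimizer. We ask how much can be achieved from the ordinary cross-validation bandwidths of the subsamples alone. Our results are the following.

(i) For any power of the global minimizer of the criterion, we obtain a full expansion of the mean, the asymptotic variance and a central limit theorem. Formula \eqref{old} omits a term of order at least $1/n$, and so it fails when $m$ is small and $N$ is large.

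(ii) The leading bias of the $p$th power is proportional to $p(p-4)$. Averaging fourth powers therefore gives the rate $n^{-4/13}$. This is minimax under three derivatives, the number assumed by Barreiro-Ures et al.\ (2021). The same subsamples yield a confidence interval for the optimal bandwidth.

(iii) A second cancellation, at $p=3$, leads to a bagged selector with data-driven subsample size that adapts optimally to unknown smoothness. We prove matching lower bounds.

\section{Methodology}

Let $X_1,\ldots,X_n$ be independent with density $f$, and let $K$ be a kernel. Write $R(g)=\int g^2$, $\mu_j(g)=\int x^jg(x)\,dx$ and $\varphi_g(\omega)=\int e^{i\omega x}g(x)\,dx$. Let $M_n(h)$ be the MISE of the kernel estimator with bandwidth $h$, and $h_{n0}$ its minimizer. When $\mu_2(K)=1$,
\[
h_{n0}\sim a_n=Cn^{-1/5},\qquad C=\{R(K)/R(f'')\}^{1/5}.
\]
We assess a selector $\hat h$ by its relative mean squared error, $\mse(\hat h)=E(\hat h/h_{n0}-1)^2$.

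For a sample of size $m$, the leave-one-out criterion is
\begin{equation}\label{cv}
CV(h)=\frac{R(K)}{mh}+\frac1{m(m-1)h}\sum_{i\ne j}\gamma_m\Big(\frac{X_i-X_j}h\Big),\qquad \gamma_m=\Big(1-\frac1m\Big)K*K-2K .
\end{equation}
Its mean is $M_m(h)-R(f)$. Let $\hat h_m$ minimize it over all $h>0$. In case of ties, the largest minimizer is taken.

Draw $N$ subsamples of size $m$ independently, each without replacement. Let $\tilde h_{m,i}$ be $(m/n)^{1/5}$ times the cross-validation bandwidth of the $i$th. For $p>0$, define
\[
H_p(m,N)=\frac1N\sum_{i=1}^N\tilde h_{m,i}^{\,p},\qquad \hat h_p(m,N)=H_p(m,N)^{1/p}.
\]
For $N=\infty$ the average is over all subsets of size $m$. The usual bagged bandwidth is $\hat h_1(m,N)$.

\section{Asymptotic results}

We work under three assumptions.

\begin{assumption}\label{A1}
The subsample size satisfies $m\le n$ and $m\to\infty$. The sequence $N$ is arbitrary, with $1\le N\le\infty$.
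\end{assumption}

\begin{assumption}\label{A2}
The kernel is a symmetric density in the Schwartz class, with $\mu_2(K)=1$ and $R(K)<2K(0)$.
\end{assumption}

\begin{assumption}\label{A3}
For some $s>2$ and $\eta,L>0$, $f$ belongs to the class $\F_s$ of densities with $\int(1+\omega^2)^s|\varphi_f(\omega)|^2d\omega\le L$ and $\int|x|^\eta f(x)\,dx\le L$.
\end{assumption}

Assumption~\ref{A2} covers the Gaussian kernel, and its last inequality holds whenever $K$ is largest at zero. It asks for more smoothness of $K$ than Barreiro-Ures et al.\ (2021) do. The tail condition, also absent there, allows the Cauchy density and ensures that $\hat h_m$ has moments. Their formulae involve $R(f''')$, so their setting corresponds to $s=3$.

Put $\rho=2s-4$ and $\gamma=K*K-2K$. Define $\psi(u)=-\{u\gamma(u)\}'/R(K)$, and define $\psi_m$ in the same way from $\gamma_m$. The constants that we need are
\[
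A=\frac2{25}\,C R(\psi)R(f),\qquad A_3=\frac4{375}\,C^2(\psi*\psi*\psi)(0)\int f^3,\qquad d=\frac{C^2\mu_4(K)R(f''')}{20R(f'')},
\]
with the convention that $d=0$ when $s\le3$, and
\[
B_m=\frac4{25}\var\{G_m(X_1)\},\qquad G_m(x)=m\int\psi_m\Big(\frac{x-y}{a_m}\Big)f(y)\,dy .
\]

\begin{theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A3} hold and fix $p>0$.

(a) There are coefficients $b_j(p)$, free of $m$, $n$ and $N$ and bounded over $\F_s$, such that, uniformly over $\F_s$,
\begin{align}
E\{H_p(m,N)\}&=a_n^p\Big\{1+\sum_{1\le j<\rho}b_j(p)m^{-j/5}+O(m^{-\rho/5})\Big\},\label{mean}\\
h_{n0}&=a_n\{1+dn^{-2/5}+O(n^{-\min(\rho,3)/5})\}.\label{target}
\end{align}
The first two coefficients, when they appear, are
\begin{equation}\label{coef}
b_1(p)=\frac{p(p-4)}2A,\qquad b_2(p)=pd+p(p-3)(p-8)\Big\{\frac{p-13}8A^2-A_3\Big\}.
\end{equation}

(b) Uniformly over $\F_s$,
\begin{equation}\label{varbound}
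\var\{H_p(m,N)/h_{n0}^p\}=O\big[m^{2(4-s)_+/5}n^{-1}+m^{-1/5}\{N^{-1}+(m/n)^2\}\big].
\end{equation}
If $s\ge3$ and $f$ is fixed, the left side is asymptotic to $p^2V$, where
\begin{equation}\label{var}
V=\frac{B_m}n+Am^{-1/5}\Big\{\frac1N+\Big(1-\frac1N\Big)\Big(\frac mn\Big)^2\Big\}.
\end{equation}
Here $\liminf B_m>0$ and $B_m=o(m^{2/5})$. If $s\ge4$, then
\[
B_m\to B=\frac4{25}\bigg\{\frac{\int (f^{(4)})^2f}{R(f'')^2}-1\bigg\}.
\]

(c) If $s\ge3$, $f$ is fixed and $m=o(n)$, then $\{H_p-E(H_p)\}/(p\,h_{n0}^pV^{1/2})$ converges in distribution to a standard normal variable.
\end{theorem}

The proof is in Appendix 1. Consider first $p=1$. By \eqref{var}, the relative variance is never of smaller order than $1/n$. With $N=n$ and $m\asymp n^{1/2}$, formula \eqref{old} gives the order $n^{-11/10}$, whereas for a normal density and kernel the relative variance is asymptotic to $B/n$. The faster than parametric rates reported by Barreiro-Ures et al.\ (2021) therefore do not occur. The extra term comes from the linear part of the criterion. Their Appendix 4 computes this part and finds it negligible for a single sample. Bagging, however, multiplies its variance by $m/n$, and that of the quadratic part by about $(m/n)^2$. For $s\ge4$ and $m=o(n)$, \eqref{old} is correct exactly when it is of larger order than $1/n$. This includes the range $m/n^{5/9}\to\infty$ to which Bhattacharya and Hart (2016) restrict their Theorem~2.

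In the notation of Barreiro-Ures et al.\ (2021), $\mu_{\rm rescale}=Cd$, and \eqref{coef} shows that $\mu_{\rm CV}=-3AC/2$. For the standard normal density and kernel, $A\approx0.115$ and $C\approx1.059$, which gives their tabulated value $-0.182$. The bias and variance constants are thus in a fixed ratio, and this is why a single power, $p=4$, removes the leading bias in all cases.

To state the consequences, put
\[
\beta(s)=\frac{4(s-2)}{4s+1},\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N\Big\{\frac{\tilde h_{m,i}}{\hat h_1(m,N)}-1\Big\}^2.
\]
Note that $\beta(9/4)=1/10$, $\beta(3)=4/13$ and $\beta(17/4)=1/2$.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A3} hold.

(a) If $s\ge3$ and $f$ is fixed, then $\liminf n^{4/11}\mse\{\hat h_1(m,N)\}>0$ for every choice of $m$ and $N$.

(b) If $9/4\le s\le3$, $m\asymp n^{10/(4s+1)}$ and $N\ge(n/m)^2$, then
\[
\sup_{f\in\F_s}\mse\{\hat h_4(m,N)\}=O(n^{-2\beta(s)}).
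\]

(c) If $s\ge3$, $f$ is fixed, $N\to\infty$, $m=o(n)$ and $m/n^{10/13}\to\infty$, then
\[
\frac{\hat h_4(m,N)/h_{n0}-1}{\hat\sigma\{N^{-1}+(m/n)^2\}^{1/2}}
\]
converges in distribution to a standard normal variable.
\end{corollary}

So the usual bagged bandwidth cannot pass $n^{-2/11}$ however smooth $f$ is, while the fourth-power mean reaches $n^{-4/13}$ at $s=3$. Theorem~\ref{th3} shows that no selector improves on the rates in (b). Part (c) gives a confidence interval for $h_{n0}$ that uses only the subsample bandwidths.

\section{Choosing the subsample size}

The best $m$ in Corollary~\ref{cor} depends on $s$, and for $s>3$ further bias terms should be removed. Combining several subsample sizes does this, as in the generalized jackknife (Schucany et al., 1971) and the two-scale nearest neighbour estimator of Demirkaya et al.\ (2024). It is not enough to cancel all the terms of \eqref{mean}, however, since the target \eqref{target} itself contains $dn^{-2/5}$. For general $p$, the coefficient $b_2(p)$ confounds $d$ with $A^2$ and $A_3$. For cubes it does not, because $b_2(3)=3d$. This suggests the following procedure, in which $m$ is chosen by the method of Lepskii (1990).

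\begin{enumerate}
\item Let $\mathcal M$ be the set of powers of two in $[n^{5/9}/\log n,\,n]$. For $m\in\mathcal M$, take any $N_m\ge m^{1/10}(n/m)^2$.
\item For each $m\in\mathcal M$, find $\alpha_0,\ldots,\alpha_4$ such that $\sum_j\alpha_j2^{jk/5}$ equals $1,\,0,\,(m/n)^{2/5},\,0,\,0$ for $k=0,\ldots,4$, respectively. Compute
\[
\check H_m=\sum_{j=0}^4\alpha_jH_3(2^{-j}m,N_m).
\]
\item Put $\tau_m=D(\log n)^{1/2}m^{9/10}/n+n^{-1/2}\log n$, where $D$ is a constant. Let $\hat m$ be the smallest $m\in\mathcal M$ such that $|\check H_m-\check H_{m'}|\le\tau_{m'}|\check H_{m'}|$ for all larger $m'\in\mathcal M$.
\item Return $\check h=|\check H_{\hat m}|^{1/3}$.
\end{enumerate}

\begin{theorem}\label{th2}
Let Assumption \ref{A2} hold. There is a constant $D_0$, depending only on $K$, such that the following hold for every $D\ge D_0$ and all $\eta,L>0$.

(a) If $9/4\le s<17/4$, then $\sup_{f\in\F_s}\mse(\check h)=O\{(n^{-2}\log n)^{\beta(s)}\}$.

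(b) If $s>17/4$, then $\sup_{f\in\F_s}nE(\check h/h_{n0}-1-Z_n)^2\to0$, where
\[
Z_n=-\frac2{5n}\sum_{i=1}^n\Big\{\frac{f^{(4)}(X_i)}{R(f'')}-1\Big\}.
\]
In particular, $n\mse(\check h)\to B$, and $n^{1/2}(\check h/h_{n0}-1)$ is asymptotically normal with mean zero and variance $B$.
\end{theorem}

The constant $B$ is the information bound for bandwidth selection of Fan and Marron (1992). The next result shows that the rate in (a), including its logarithm, is also best possible. Its first part is a version, for our classes, of the bounds of Bickel and Ritov (1988) and Hall and Marron (1991). Its second part follows the argument of Brown and Low (1996) and Efromovich and Low (1996).

\begin{theorem}\label{th3}
Let Assumption \ref{A2} hold and let $9/4\le s<17/4$. Suppose that the standard normal density $f_0$ satisfies the two inequalities defining $\F_s$ strictly. Let $\hat h$ be any sequence of selectors, possibly randomized.

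(a) We have $\liminf n^{2\beta(s)}\sup_{f\in\F_s}\mse(\hat h)>0$.

(b) If $\mse(\hat h)=O(1/n)$ at $f_0$, then $\liminf(n^2/\log n)^{\beta(s)}\sup_{f\in\F_s}\mse(\hat h)>0$.
\end{theorem}

Both theorems are proved in Appendix 2.

\section{Discussion}

The limit $n^{-2/11}$ on bagged cross-validation is a property of the arithmetic mean. The subsample bandwidths themselves carry enough information for optimal selection over the whole smoothness range considered here.

These conclusions are asymptotic, and we have not studied them by simulation. Barreiro-Ures et al.\ (2021) observed that the positive rescaling bias can dominate until $m$ is very large. In that situation $\hat h_4$, which is never smaller than $\hat h_1$, should not be expected to help. The selector $\check h$ also removes the rescaling bias, but its weights magnify the noise, we have not computed $D_0$, and it costs more than ordinary cross-validation. By contrast, $\hat h_4(m,N)$ costs the same as $\hat h_1(m,N)$.

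\appendix
\section*{Appendix 1. Theoretical results}

This appendix proves Theorem~\ref{th1} and Corollary~\ref{cor}, after five lemmas.

All bounds are for sufficiently large $m$, and are uniform in $n$, $N$ and $f\in\F_s$ unless $f$ is said to be fixed. Implied constants may depend on $K,s,\eta,L,p$ and on fixed orders of moments and derivatives. We write $\|Y\|_k=(E|Y|^k)^{1/k}$ and, for a function $g$, $\|g\|=\|g(X_1)\|_2$. A function of $h$ is $O_*(x)$ if it remains $O(x)$ after applying $(h\,d/dh)^j$, for each fixed $j\ge0$. Put
\[
a=a_m,\qquad \nu=\min(\rho,1/2),\qquad I=[1/2,3/2].
\]
Assumption~\ref{A3} gives $\sup f\lesssim\int|\varphi_f|\lesssim1$. The tail condition gives $|\varphi_f|\ge1/2$ on a fixed neighbourhood of zero. Hence $R(f)\asymp R(f'')\asymp1$ and $ma^5\asymp1$.

Differentiating \eqref{cv} gives
\[
\frac{mh^2CV'(h)}{R(K)}=W(h)-1,\qquad W(h)=\frac1{m-1}\sum_{i\ne j}\psi_m\Big(\frac{X_i-X_j}h\Big).
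\]
Thus $W(\hat h_m)=1$ and $w(h_{m0})=1$, where $w=E(W)$. The function $m(\psi_m-\psi)$ is free of $m$, and
\begin{equation}\label{ft}
R(K)\varphi_{\psi_m}(\omega)=\omega\frac d{d\omega}\Big\{(1-\varphi_K)^2-\frac{\varphi_K^2}m\Big\},\qquad
R(K)\varphi_\psi(\omega)=\omega^4-\frac{\mu_4(K)}4\omega^6+O(\omega^8).
\end{equation}
By Parseval's identity, for $0<h\le1$,
\begin{equation}\label{w}
w(h)=\frac{mh}{2\pi}\int\varphi_{\psi_m}(h\omega)|\varphi_f(\omega)|^2d\omega=(h/a)^5\{1+O(h^\nu)\}+O(h^3).
\end{equation}

Applying $(h\,d/dh)^j$ to $W$ replaces $\psi_m$ by $\psi_{m,j}=(-u\,d/du)^j\psi_m$. By \eqref{ft}, we have $|\varphi_{\psi_{m,j}}(\omega)|\lesssim\min(1,\omega^4)+m^{-1}\min(1,\omega^2)$. So, for $h\le1$, the function $\ell_{j,h}(x)=\int\psi_{m,j}\{(x-y)/h\}f(y)\,dy$ satisfies
\begin{equation}\label{ell}
\sup|\ell_{j,h}|\lesssim h,\qquad \|\ell_{j,h}\|\lesssim h^{1+\min(s,4)}+h^3/m\lesssim h^3 .
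\end{equation}
The same bounds hold with $\psi$ in place of $\psi_m$. Put $\epsilon_j(h)=(h\,d/dh)^j\{W(h)-w(h)\}$ and $\xi_j=\epsilon_j(a)$.

For a symmetric statistic $Y$ of $m$ observations, let $Y^{(l)}$ be the sum of the terms of order $l$ in its Hoeffding decomposition. Let $\bar Y$ be the average of $Y$ over the $N$ subsamples, and $Y^*$ its average over all subsamples. The classical variance formula for $U$-statistics (Hoeffding, 1948; see also Su et al., 2026), together with conditioning on the data, gives
\begin{equation}\label{hoef}
\var(\bar Y)=\sum_{l=1}^m\bigg\{\frac1N+\Big(1-\frac1N\Big)\frac{\binom ml}{\binom nl}\bigg\}\|Y^{(l)}\|_2^2
\le\frac mn\|Y^{(1)}\|_2^2+\Big(\frac1N+\frac{m^2}{n^2}\Big)\var(Y).
\end{equation}

\begin{lemma}\label{Lmax}
For all fixed $j$ and $k$, $\big\|\sup_{0<h\le1}|\epsilon_j(h)|(1+h/a)^{-4}\big\|_k\lesssim a^{1/2}$.
\end{lemma}

\begin{proof}
Let $k$ be even. Write
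\[
\epsilon_j(h)=2\sum_i\{\ell_{j,h}(X_i)-E\ell_{j,h}(X_1)\}+Q,\qquad Q=\frac1{m-1}\sum_{i\ne i'}q(X_i,X_{i'}),
\]
where $q$ is degenerate, $\sup|q|\lesssim1$ and $\sup_xE|q(x,X_1)|\lesssim h$.

Expand $E(Q^k)$ and regard each term as a multigraph with $k$ edges on the indices. The term vanishes if some vertex has degree one. Otherwise, a component with $e$ edges and $v$ vertices has $2\le v\le e$. Integrating along a spanning tree and counting labellings, we see that the component contributes $O(m^{v-e}h^{v-1})=O\{h(h+1/m)^{e-2}\}$. There are at most $k/2$ components, so $E(Q^k)\lesssim h(h+1/m)^{k/2-1}$.

By Rosenthal's inequality and \eqref{ell}, the linear part has $k$th moment $O\{(mh^6)^{k/2}+mh^{k+4}\}$. With $t=h/a$, the two bounds give
\[
E\{\epsilon_j(h)^k\}\lesssim a^{k/2}\,t(1+t)^{3k-1}.
\]
Let $Y(t)=\epsilon_j(at)(1+t)^{-4}$. Using this bound for $j$ and $j+1$, both $Y(t)$ and $tY'(t)$ have $k$th moment $O\{a^{k/2}t(1+t)^{-k-1}\}$. Almost surely there are no ties, so $Y(0+)=0$ and
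\[
\sup Y^k\le k\int_0^{1/a}|Y|^{k-1}|tY'|\,dt/t .
\]
Take expectations and apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{Lloc}
The minimizers exist and $(h_{m0}/a)^5\in I$. For every fixed $k$, $E(\hat h_m^k)\lesssim1$ and $\Pr\{(\hat h_m/a)^5\notin I\}\lesssim m^{-k}$.
\end{lemma}

\begin{proof}
Almost surely $CV(h)\to\infty$ as $h\to0$, and $hCV(h)\to\gamma(0)=R(K)-2K(0)<0$ as $h\to\infty$. So $\hat h_m$ exists.

Let $U$ be the $\lceil(1-\delta)m\rceil$th smallest of the $|X_i|$. All but a fraction $2\delta$ of the pairs have $|X_i-X_j|\le2U$. For a small constant $\delta$ and a large constant $b$, \eqref{cv} therefore gives $bU\,CV(bU)\le\gamma(0)/2$. Since $hCV(h)\ge-2\sup K$ for all $h$, it follows that $\hat h_m\lesssim U$. Also $\Pr(U>x)\le2^m(Lx^{-\eta})^{\delta m}\le x^{-\eta\delta m/2}$ for $x$ larger than a constant. This proves the moment bound.

By \eqref{w} and Lemma~\ref{Lmax}, there is a constant $h_1>0$ such that, with probability $1-O(m^{-k})$,
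\[
|W(h)-(h/a)^5|\le\{1+(h/a)^5\}/10\qquad(0<h\le h_1).
\]
The same inequality holds for $w$. Every root of $W=1$ or $w=1$ in $(0,h_1]$ then has $(h/a)^5\in I$.

It remains to exclude $h\ge h_1$. In that range,
\[
M_m(h)\ge\frac1{2\pi}\int\{1-\varphi_K(h\omega)\}^2|\varphi_f(\omega)|^2d\omega\ge c_1>0,
\]
because $|\varphi_f|\ge1/2$ near zero and $\varphi_K$ is bounded away from one outside any neighbourhood of zero. As $M_m(h)\le R(K)/(mh)+h^4R(f'')/4$, there is a constant $h_2<h_1$ with $M_m(h_2)\le c_1/2$. Since $M_m(0+)=\infty$, $h_{m0}$ exists and is less than $h_1$.

Let $U_\omega$ be the average of $\cos\{\omega(X_i-X_j)\}$ over $i\ne j$. Fourier inversion gives
\[
\sup_{h\ge h_2}|CV(h)-E\,CV(h)|\lesssim\int\frac{|U_\omega-EU_\omega|}{1+\omega^2}\,d\omega .
\]
The right side has $L^k$ norm $O(m^{-1/2})$ for every $k$, by Hoeffding's inequality for bounded $U$-statistics. When the left side is less than $c_1/4$, we have $\hat h_m<h_1$. Markov's inequality completes the proof.
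\end{proof}

For the next lemma, take a connected multigraph without loops on the vertices $1,\ldots,v$. To each edge $e=\{i,j\}$ attach $Y_e=g_e\{(X_i-X_j)/h\}$, where $h\le1$ and the $g_e$ are even functions in a bounded subset of the Schwartz space. Put $\Psi(y)=\prod_eg_e(y_i-y_j)$ for $y\in\mathbb R^{v-1}$, with $y_v=0$.

\begin{lemma}\label{Lgraph}
(a) The joint cumulant of the $Y_e$ and at most two further variables $u_l(X_{i_l})$, $i_l\le v$, is $O(h^{v-1}\prod_l\|u_l\|)$.

(b) For $v\ge2$, both $E(\prod Y_e)$ and the joint cumulant of the $Y_e$ have the form $h^{v-1}\{\pi(h)+O_*(h^{2s})\}$, where $\pi$ is a polynomial with bounded degree and coefficients. For the expectation, $\pi$ is even and $\pi(0)=\int\Psi\int f^v$.
\end{lemma}

\begin{proof}
A joint cumulant is a linear combination, over partitions of its arguments, of products of expectations over blocks. Suppose that a spanning forest of the edges in a block has $r$ edges. Rooting the forest at any vertex $i$ shows that $E(\prod|Y_e|\mid X_i)\lesssim h^r$, the product being over the block. The Cauchy--Schwarz inequality with weight $\prod|Y_e|$ then bounds the block expectation by a multiple of $h^r$ times the norms of the $u_l$ in the block. The graph is connected, so the numbers $r$ add up to at least $v-1$. This proves (a).

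For (b), connectedness makes $\Psi$ an even Schwartz function. Put $F(y)=\int f(x)\prod_{i<v}f(x+y_i)\,dx$. Then
\[
E\prod Y_e=h^{v-1}\int\Psi(y)F(hy)\,dy=\Big(\frac h{2\pi}\Big)^{v-1}\int\varphi_\Psi(h\omega)\prod_{i=1}^v\varphi_f(\omega_i)\,d\omega,
\]
where $\omega_v=-\sum_{i<v}\omega_i$. The two largest of the $|\omega_i|$ are both comparable to $|\omega|$. Hence $(1+|\omega|)^{2s}\lesssim\sum_{i\ne j}(1+|\omega_i|)^s(1+|\omega_j|)^s$. Young's convolution inequality, with two factors in $L^2$ and the others in $L^1$, gives
\[
\int(1+|\omega|)^{2s}\prod_{i=1}^v|\varphi_f(\omega_i)|\,d\omega\lesssim1 .
\]
Subtract from $\varphi_\Psi$ its Taylor terms of degree less than $2s$. The remainder is $O(|\omega|^{2s})$ on the whole space, also after applying any power of $\omega\cdot\nabla$. This proves the claim for the expectation. For the cumulant, factorize each block over its connected components and count powers of $h$ as in (a).
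\end{proof}

Suppose that the vertex $j$ has degree one and carries no further variable, and that its edge $\{i,j\}$ has kernel $\psi_{m,l}$. Integrating out $X_j$ replaces that edge variable, in any cumulant, by $\ell_{l,h}(X_i)$. We call this pruning a leaf.

Let $\kappa_k(z)$ be the $k$th cumulant of $W(h)$ at $h=az^{1/5}$, $z\in I$. Call a function of $m$ and $z$ regular if it equals $\sum_{0\le j<\rho}F_j(z)m^{-j/5}+O_*(a^\rho)$, where the $F_j$ are free of $m$ and have derivatives of each order bounded over $I$ and $\F_s$. Sums, products and derivatives of regular functions are regular.

\begin{lemma}\label{Lcum}
Every $\kappa_k$ is regular. With $e_m=a^{\min(\rho+1,3)}$,
\begin{align*}
\kappa_1&=z-5dm^{-2/5}z^{7/5}+O_*(a^{\min(\rho,3)}),&\kappa_2&=25Am^{-1/5}z^{1/5}+O_*(e_m),\\
\kappa_3&=750A_3m^{-2/5}z^{2/5}+O_*(e_m),&\kappa_k&=O_*(e_m)\quad(k\ge4).
\end{align*}
\end{lemma}

\begin{proof}
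For $\kappa_1=w$, expand the transform in \eqref{w} with remainder $O_*(|h\omega|^{2s})$. The claims follow from \eqref{ft} and $mh^{2s+1}\asymp a^\rho$.

Let $k\ge2$. A joint cumulant vanishes if its arguments split into independent groups, so
\begin{equation}\label{diagram}
\kappa_k=\frac{2^k}{(m-1)^k}\sum_{v=2}^{k+1}\binom mv\sum_\Gamma\cum(Y_e:e\in\Gamma).
\end{equation}
Here $\Gamma$ ranges over the $k$-tuples of edges that connect $\{1,\ldots,v\}$, and all kernels are $\psi_m$. The graphs with $v=k+1$ are trees, and each has at least two leaves.

Expand the prefactors and kernels in powers of $1/m$. By Lemma~\ref{Lgraph}(b), $\kappa_k$ is a regular function plus $m\mathcal T(h)$. Here $\mathcal T$ is a fixed linear combination of tree cumulants with kernel $\psi$, and equals a polynomial in $h$ plus $O_*(h^{k+2s})$. Pruning two leaves and using Lemma~\ref{Lgraph}(a) and \eqref{ell} gives $\mathcal T(h)=O(h^6)$ as $h\to0$. The polynomial thus has no terms of degree less than six, and so $m\mathcal T(h)$ is regular.

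For the leading terms, note that $h\,d/dh$ acts on a cumulant by replacing one kernel $\psi_{m,l}$ at a time by $\psi_{m,l+1}$. Pruning two leaves shows that the trees contribute
\[
O_*(ma^{k-2}a^{2+2\min(s,4)})=O_*(e_m)
\]
to \eqref{diagram}. A graph with $v\le k$ contributes $O_*(m^{v-k}a^{v-1})$, which is $O_*(a^3)$ unless $v=k\le3$. A double edge with a pendant edge contributes $O_*(a^4)$, by pruning.

Only the double edge and the triangle remain. Since $E(Y_e)=O_*(1/m)$, Lemma~\ref{Lgraph}(b) shows that, up to $O_*(a^3)$, they contribute $2hR(\psi)R(f)$ and $8h^2(\psi*\psi*\psi)(0)\int f^3$, respectively. These are the stated terms.
\end{proof}

Fix an integer $r\ge4$ with $\nu(r+1)\ge10+\rho$. Define $T=(\hat h_m/a)^p$, $\zeta(z)=W(az^{1/5})-z$ and
\begin{equation}\label{lagr}
P=1+\frac p5\sum_{k=1}^r\frac{(-1)^k}{k!}\,\frac{d^{k-1}}{dz^{k-1}}\big\{z^{p/5-1}\zeta(z)^k\big\}\Big|_{z=1}.
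\end{equation}
Also put $\lambda=1+m\max_{j\le r}\|\ell_{j,a}\|$. By \eqref{ell}, $\lambda\lesssim a^{-(4-s)_+}$. For fixed $f$ and $s\ge3$, dominated convergence gives
\begin{equation}\label{lam}
a^2\lambda^2\lesssim a^2+\int\min(1,a^2\omega^2)\,\omega^6|\varphi_f(\omega)|^2d\omega\to0 .
\end{equation}

\begin{lemma}\label{Lexp}
For every fixed $k$, $\|T-P\|_k\lesssim m^{-2}a^\rho$. Moreover, $\mathcal R=P-E(P)+p\xi_0/5$ satisfies
\[
\|\mathcal R\|_k\lesssim a^{1/2+\nu},\qquad m^{1/2}\|\mathcal R^{(1)}\|_2\lesssim\lambda a^{\min(\rho,1)}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\max_{j\le r+1}\sup_I|\zeta^{(j)}|$. Lemmas \ref{Lmax} and \ref{Lcum} give $\|\Lambda\|_k\lesssim a^\nu$ for every $k$. Consider the event on which $\Lambda\le1/4$ and $\hat z=(\hat h_m/a)^5\in I$. If $\Lambda=0$, then $T=P=1$ there. Otherwise, for $0\le\theta\le1/4$, the map $z\mapsto1-\theta\zeta(z)/\Lambda$ is a contraction of $I$. Its fixed point $z(\theta)$ satisfies $z(0)=1$ and $z(\Lambda)=\hat z$. Implicit differentiation shows that the first $r+1$ derivatives of $z(\theta)^{p/5}$ are bounded by constants.

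By the Lagrange inversion formula, the Taylor polynomial of degree $r$ of $z(\theta)^{p/5}$ at zero, evaluated at $\theta=\Lambda$, is $P$. The formula applies to smooth functions because each coefficient involves only finitely many derivatives. So $|T-P|\lesssim\Lambda^{r+1}$ on the event. Its complement has probability smaller than every power of $1/m$, while $\|T\|_k\lesssim a^{-p}$ by Lemma~\ref{Lloc} and $\|P\|_k\lesssim1$. H\"older's inequality gives the first claim.

Each $\zeta^{(j)}(1)$ is a fixed linear combination of $\xi_0,\ldots,\xi_j$ plus a constant of order $a^{\min(\rho,2)}$. Hence, up to an additive constant, $\mathcal R$ is a sum of terms of two kinds: the $\xi_j$, with coefficients $O(a^{\min(\rho,2)})$, and monomials of degree at least two in the $\xi_j$, with bounded coefficients. Since $\|\xi_j\|_k\lesssim a^{1/2}$, the bound on $\|\mathcal R\|_k$ follows.

For the last claim, let $S_u=\sum_{i\le m}u(X_i)$, where $Eu(X_1)=0$ and $\|u\|=1$. For symmetric $Y$, we have $m^{1/2}\|Y^{(1)}\|_2=\sup_uE(S_uY)$. Expand $\cum(S_u,\xi_{j_1},\ldots,\xi_{j_k})$ as in \eqref{diagram}, with $u$ attached to one vertex. By Lemma~\ref{Lgraph}(a), a graph with $2\le v\le k$ contributes $O(m^{v-k}a^{v-1})=O(a)$. A tree has a leaf that does not carry $u$, and pruning it bounds the contribution by $O(a^{k-1}\lambda)$. The cumulant is therefore $O(\lambda)$ for $k=1$ and $O(a\lambda)$ for $k\ge2$. The case $k=1$ handles the terms of the first kind.

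For a monomial of degree $k\ge2$,
\[
E\Big(S_u\prod_{l=1}^k\xi_{j_l}\Big)=\sum_{\emptyset\ne J\subset\{1,\ldots,k\}}\cum(S_u,\xi_{j_l}:l\in J)\,E\prod_{l\notin J}\xi_{j_l}.
\]
When $|J|=1$, the last expectation is either zero or $O(a)$. Every term is thus $O(a\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Note that $H_p(m,N)=a_n^p\bar T$.

(a) The moments of $\zeta(z)$ are polynomials in $\kappa_1-z,\kappa_2,\kappa_3,\ldots$. They are therefore regular, and they tend to zero with all their derivatives. Taking expectations in \eqref{lagr} and using Lemma~\ref{Lexp} proves \eqref{mean}. Up to $O_*(a^{\min(\rho,3)})$, the first four moments are
\[
-5dm^{-2/5}z^{7/5},\qquad25Am^{-1/5}z^{1/5},\qquad750A_3m^{-2/5}z^{2/5},\qquad3(25A)^2m^{-2/5}z^{2/5},
\]
and the higher moments are zero. The corresponding terms of \eqref{lagr} are
\begin{gather*}
pd\,m^{-2/5},\qquad \tfrac12p(p-4)Am^{-1/5},\\
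-p(p-3)(p-8)A_3m^{-2/5},\qquad\tfrac18p(p-3)(p-8)(p-13)A^2m^{-2/5}.
\end{gather*}
This proves \eqref{coef}. Solving $\kappa_1(z)=1$ in $I$, with $m=n$, gives \eqref{target}.

(b) By Lemma~\ref{Lexp} and \eqref{hoef},
\begin{equation}\label{rem}
\var(\bar T+p\bar\xi_0/5)\lesssim\lambda^2a^{2\min(\rho,1)}n^{-1}+a^{1+2\nu}\{N^{-1}+(m/n)^2\}.
\end{equation}
The statistic $\xi_0$ has two Hoeffding components. The first is $\xi_0^{(1)}=2m^{-1}\sum_i\{G_m(X_i)-EG_m(X_1)\}$, so that $\|\xi_0^{(1)}\|_2^2=25B_m/m\lesssim\lambda^2/m=o(a)$. Lemma~\ref{Lcum} then gives $\|\xi_0^{(2)}\|_2^2\sim25Am^{-1/5}$. By \eqref{hoef}, $\var(\bar\xi_0)\sim25V$. Together with \eqref{rem} and $B_m\lesssim\lambda^2$, this proves \eqref{varbound}.

Now fix $f$ and let $s\ge3$. By \eqref{lam}, $B_m=o(m^{2/5})$ and the first term on the right of \eqref{rem} is $o(1/n)$. So \eqref{rem} is $o(V)$, and \eqref{var} follows, once we show that $\liminf B_m>0$. From \eqref{ft},
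\begin{equation}\label{G}
|\varphi_{G_m}(\omega)-\omega^4\varphi_f(\omega)/R(f'')|\lesssim\{\omega^4\min(1,a^2\omega^2)+a\}|\varphi_f(\omega)| .
\end{equation}
Thus $G_m\to f^{(4)}/R(f'')$ in the sense of distributions. For $s\ge4$ the convergence holds in $L^2$, which gives $B_m\to B$.

Suppose that $B_m\to0$ along a subsequence. Since $EG_m(X_1)=w(a)\to1$, we obtain $f^{(4)}=R(f'')$ on the open set $\{f>0\}$. On a component $(x_0,x_1)$ of this set, $f$ is a quartic, so the component is bounded. As $f$ is nonnegative and twice continuously differentiable, both $f$ and $f'$ vanish at the endpoints. Hence $f(x)=R(f'')(x-x_0)^2(x-x_1)^2/24$ on the component. Then $f''(x_1)>0$, so another component begins at $x_1$, and continuity of $f''$ forces it to have the same length. Repeating the argument contradicts $\int f=1$.

(c) Since \eqref{rem} is $o(V)$, it suffices to treat $\bar\xi_0$. We first consider $\xi_0^*$, for any $n\ge m$. It is the centred version of
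\[
\frac m{n(n-1)}\sum_{i\ne j\le n}\psi_m\Big(\frac{X_i-X_j}a\Big),
\]
and its variance is $\varsigma^2\asymp B_m/n+a(m/n)^2$. Expand its $k$th cumulant, $k\ge3$, as in \eqref{diagram}. Graphs with $v\le k$ contribute $O\{(m/n^2)^kn^va^{v-1}\}=O\{(m/n)^ka^{k-1}\}$. After pruning two leaves, trees contribute $O\{(ma/n)^{k-2}\|G_m\|^2/n\}$. Since $\|G_m\|^2\lesssim B_m$ and $ma/n\lesssim\varsigma a^{1/2}$, both bounds are $O(\varsigma^ka^{k/2-1})$. So $\xi_0^*/\varsigma$ is asymptotically standard normal. The case $n=m$ gives the same for $\xi_0/\sigma$, where $\sigma^2=\var(\xi_0)$.

Now let $m=o(n)$; we may assume that $N$ is finite. We use the subsampling argument of Politis and Romano (1994). If $g$ is bounded and continuous, or $g(x)=x^2$, then $\{g(\xi_0/\sigma)\}^*$ has variance $O(m/n)$, and its mean tends to the standard normal expectation of $g$. Also $\varsigma/\sigma\to0$. Hence, given the data, the law of $(\xi_0-\xi_0^*)/\sigma$ on one random subsample tends in probability to the standard normal law, in the quadratic Wasserstein distance.

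This distance does not increase when a centred law is replaced by that of $N^{-1/2}$ times a sum of $N$ independent copies, as one sees by summing independent optimal couplings. So $N^{1/2}(\bar\xi_0-\xi_0^*)/\sigma$ is conditionally asymptotically standard normal, for every sequence $N$. This variable and $\xi_0^*/\varsigma$ therefore converge jointly to independent standard normal variables. Since $\var(\bar\xi_0)\sim\varsigma^2+\sigma^2/N$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\sigma_m=m^{9/10}/n$. For (a), Theorem~\ref{th1} gives $\mse\{\hat h_1(m,N)\}\gtrsim m^{-2/5}+\sigma_m^2\gtrsim n^{-4/11}$.

For (b), note that for all $s>2$,
\begin{equation}\label{interp}
m^{2(4-s)_+/5}n^{-1}\lesssim n^{-1}+a^{1/2}a^\rho\sigma_m .
\end{equation}
Since $b_1(4)=0$, $\rho\le2$ and $|x^{1/4}-1|\le|x-1|$, the mean squared error is $O(a^{2\rho}+\sigma_m^2+n^{-1})$. For the stated $m$, $a^\rho\asymp\sigma_m\asymp n^{-\beta(s)}$.

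For (c), the relative bias of $H_4$ is $O(m^{-2/5})=o(\sigma_m)$, and $B_m/n=o(\sigma_m^2)$. By Theorem~\ref{th1}(c) and the delta method, it remains to show that $m^{1/5}\hat\sigma^2\to A$ in probability. Take $p=1$ and $Y=(T-ET)^2$, so that $\hat\sigma^2=\{\bar Y-(\bar T-ET)^2\}/\bar T^2$. Lemmas \ref{Lcum} and \ref{Lexp} give $E(Y)\sim Am^{-1/5}$ and $E(Y^2)\lesssim a^2$. By \eqref{hoef}, $\var(\bar Y)=o(a^2)$ and $\var(\bar T)=o(a)$, which suffices.
\end{proof}

\section*{Appendix 2. The data-driven subsample size and the lower bounds}

Theorem~\ref{th2} requires a version of \eqref{hoef} for higher moments. We use the Marcinkiewicz--Zygmund inequality in the form $\|\sum U_i\|_k^2\lesssim\sum\|U_i\|_k^2$, $k\ge2$, for variables that are conditionally independent and centred.

\begin{lemma}\label{Lk}
Let $Y$ be a symmetric statistic with $Y^{(l)}=0$ for $l>l_0$, where $l_0$ is fixed. Then $\|(Y^{(l)})^*\|_k\lesssim(m/n)^{l/2}\|Y\|_k$ for $1\le l\le l_0$ and $k\ge2$.
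\end{lemma}

\begin{proof}
For $0\le\theta\le1$, the variable $EY+\sum_l\theta^lY^{(l)}$ is an average of conditional expectations of $Y$, each observation being retained with probability $\theta$. Its $L^k$ norm is thus at most $\|Y\|_k$. Polynomial interpolation in $\theta$ gives $\|Y^{(l)}\|_k\lesssim\|Y\|_k$.

Write $Y^{(l)}=\sum_{|S|=l}g(X_S)$, with $g$ degenerate. Choose $l$ disjoint blocks of $b=\lfloor m/l\rfloor$ indices, and let $E_i$ integrate out the $i$th block. Then $U=\prod_i(1-E_i)Y^{(l)}$ is the sum of $g(X_S)$ over sets with one index in each block, and $\|U\|_k\le2^l\|Y^{(l)}\|_k$.

In the full sample, take $l$ groups of $J=\lfloor n/m\rfloor$ such blocks, all disjoint. Let $\tilde U$ be the sum of the $J^l$ copies of $U$ formed from one block in each group. Applying the Marcinkiewicz--Zygmund inequality to each group in turn gives $\|\tilde U\|_k\lesssim J^{l/2}\|U\|_k$. Finally, $(Y^{(l)})^*$ is the average of $\binom ml(Jb)^{-l}\tilde U$ over permutations of the sample.
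\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The classes are nested, so we may assume that $s\le9/2$. Then $1/2\le\rho\le5$ and $\nu=1/2$. Take $p=3$, and put $Y_m=\check H_m/h_{n0}^3$ and $\sigma_m=m^{9/10}/n$. The weights solve a fixed Vandermonde system with bounded right side, so they are bounded by an absolute constant. Since $b_2(3)=3d$, \eqref{mean} and \eqref{target} give
\begin{equation}\label{Ybias}
E(Y_m)=1+O(m^{-\rho/5}+n^{-3/5}).
\end{equation}
We claim that, for some constant $c$, the event
\begin{equation}\label{good}
|Y_m-1|\le\tau_m/8+cm^{-\rho/5}\quad\text{for all }m\in\mathcal M
\end{equation}
has probability $1-O(n^{-3})$. Consider one of the $O(\log n)$ bags used by the procedure. Its size $m$ and number of subsamples $N$ satisfy $m\ge n^{1/2}$ and $N\gtrsim m^{1/10}(n/m)^2$. Write
\begin{equation}\label{split}
\bar T-ET=(\bar T-T^*)+\{(T-P)^*-E(T-P)\}+\sum_{l=2}^{2r}(\mathcal R^{(l)})^*+(P^{(1)})^*-\tfrac35(\xi_0^{(2)})^* .
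\end{equation}

The first three terms have $L^k$ norms of order $(a/N)^{1/2}$, $m^{-2}$ and $am/n$, by the Marcinkiewicz--Zygmund inequality and Lemmas \ref{Lexp} and \ref{Lk}. Each norm is $O(m^{-1/20}\sigma_m)$, for every $k$. With probability $1-O(n^{-4})$, these terms are therefore at most $\sigma_m=o(\tau_m)$ in absolute value.

The fourth term is $(m/n)\sum_{i\le n}g(X_i)$, where $g(x)=E(P\mid X_1=x)-E(P)$. Given $X_1=x$, the part of $\xi_j$ that involves $X_1$ is $2(m-1)^{-1}\sum_{i\ge2}\psi_{m,j}\{(x-X_i)/a\}$. Its $L^k$ norm is $O(a+m^{-1/2})=O(a)$, uniformly in $x$. As $P$ is a polynomial in the $\xi_j$ with bounded coefficients, H\"older's inequality gives $\sup|g|\lesssim a$. The summands of the fourth term are thus $O(a^{1/2}\sigma_m)$. By Lemma~\ref{Lexp} and \eqref{interp}, its variance is $O(\lambda^2/n)=O(n^{-1}+a^{1/2}a^\rho\sigma_m)$. Bernstein's inequality shows that it is $o(\tau_m+a^\rho)$ with probability $1-O(n^{-4})$.

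For the last term, $(\xi_0^{(2)})^*=m\{n(n-1)\}^{-1}\sum_{i\ne j}q(X_i,X_j)$, with $q$ as in Lemma~\ref{Lmax}. We use the following inequality (Gin\'e et al., 2000; Houdr\'e and Reynaud-Bouret, 2003). There is an absolute constant $c_0$ such that, for any bounded symmetric degenerate $q$, with probability at least $1-c_0e^{-x}$,
\[
\Big|\sum_{i\ne j}q(X_i,X_j)\Big|\le c_0\big(nq_1x^{1/2}+nq_2x+n^{1/2}q_3x^{3/2}+q_4x^2\big).
\]
Here $q_1=\|q(X_1,X_2)\|_2$, $q_2$ is the norm of $q$ as an integral operator on $L^2(f)$, $q_3=\sup_y\|q(\cdot,y)\|$ and $q_4=\sup|q|$.

In our case $q_2\le\sup_yE|q(X_1,y)|\lesssim a$, $q_3\lesssim a^{1/2}$ and $q_4\lesssim1$. The density of $X_1-X_2$ is at most $R(f)$, so $q_1^2\le aR(\psi_m)R(f)$. Splitting Parseval's integral at $|\omega|=R(f'')^{1/5}$ gives the Nash-type inequality $R(f)\le2R(f'')^{1/5}$. Hence $q_1^2\le2R(K)^{1/5}R(\psi_m)m^{-1/5}$, a bound free of $f$. Take $x=4\log n$. For large $n$, the last term of \eqref{split} is then at most $c_K\sigma_m(\log n)^{1/2}$ in absolute value, with probability $1-O(n^{-4})$, where $c_K$ depends only on $K$. A union bound and \eqref{Ybias} prove the claim, with $D_0$ an absolute multiple of $c_K$.

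Let $m^*$ be the smallest $m\in\mathcal M$ with $cm^{-\rho/5}\le\tau_m/8$. It exists for large $n$ because $\rho\ge1/2$. On the event \eqref{good}, $|Y_m-1|\le\tau_m/4$ for all $m\ge m^*$. The thresholds increase with $m$ and tend to zero uniformly. It follows that $\hat m\le m^*$ and, by the definition of $\hat m$, that $|Y_{\hat m}-1|\le3\tau_{m^*}$. Since $\|Y_m\|_4\lesssim1$, the complement of \eqref{good} contributes only $O\{(n^{-3}\log n)^{1/2}\}=o(1/n)$ to $E\max_m(Y_m-1)^2$.

If $s<17/4$, then $m^*\asymp(n^2/\log n)^{5/(4s+1)}$ and $\tau_{m^*}^2\asymp(n^{-2}\log n)^{\beta(s)}$. Part (a) follows from $\big||y|^{1/3}-1\big|\le|y-1|$.

If $s>17/4$, consider $m=\min\mathcal M$. For this size, $m^{-\rho/5}$ and $\sigma_m$ are both $o(n^{-1/2})$. So $m^*=m$, and $\hat m=m$ on \eqref{good}. For each of its five bags, \eqref{rem} is $o(1/n)$, and so is the variance of $\bar\xi_0-(\xi_0^{(1)})^*$. By \eqref{G}, $\|(\xi_0^{(1)})^*+5Z_n\|_2=o(n^{-1/2})$, uniformly because $s>4$. The weights sum to one, so \eqref{Ybias} yields
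\[
\|Y_{\hat m}-1-3Z_n\|_2=o(n^{-1/2}).
\]
Finally, $\big||1+y|^{1/3}-1-y/3\big|\lesssim\min(|y|,y^2)$, and the right side is a Lipschitz function of $y$. The error in linearizing the cube root therefore has $L^2$ norm $O(\|Z_n\|_4^2)+o(n^{-1/2})$. Since $s-4>1/4$, Sobolev's embedding bounds $f^{(4)}$ in $L^4$, and so $\|Z_n\|_4\lesssim n^{-1/2}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Take a nonzero smooth function $\chi$ with compact support in $(0,1)$ and $\int\chi=0$. For an integer $J\to\infty$ and signs $\varepsilon_j=\pm1$, put
\[
f=f_0+u,\qquad u(x)=\delta_0J^{-s}\sum_{j=0}^{J-1}\varepsilon_j\chi(Jx-j).
\]
Then $R(u^{(k)})=\delta_0^2J^{2k-2s}R(\chi^{(k)})$. Interpolation between $k=0$ and $k=5$ shows that $f\in\F_s$ for a sufficiently small constant $\delta_0$.

Let $h$ be the MISE bandwidth of $f_0$, and let $w_f$ denote the quadratic form \eqref{w} in $f$, with $m=n$. Then
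\[
w_f(h)-1=2\int Gu+\frac{nh^5}{R(K)}\big[R(u'')+O\{h^2R(u''')\}\big]+O\{hR(u)\},
\]
where $G(x)=n\int\psi_n\{(x-y)/h\}f_0(y)\,dy$. By \eqref{ft}, $G'$ is bounded, so $\int Gu=O(J^{-s-1})=o(J^{4-2s})$. Hence $w_f(h)-1\gtrsim J^{4-2s}$, provided that $hJ$ is below a small constant. Since $R(f'')\to R(f_0'')$, we have $h_{n0}(f)/h\to1$. By Lemma~\ref{Lcum}, $w_f$ has bounded derivative with respect to the logarithm of the bandwidth between these two points. As $w_f\{h_{n0}(f)\}=1$, for every choice of signs,
\[
|h_{n0}(f)/h-1|\ge2\delta,\qquad\delta\asymp J^{4-2s}.
\]

Let $P_0$ be the law of the sample under $f_0$, and $P_1$ its mixture over independent uniform signs. Let $c_j\lesssim J^{-2s-1}$ be the integral of $u^2/f_0$ over the $j$th cell. The second moment of the likelihood ratio under $P_0$ is
\[
\mathcal I=E\Big(1+\sum_j\varepsilon_jc_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp(c'n^2J^{-4s-1}).
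\]
For $\mathcal A=\{|\hat h/h-1|>\delta\}$, the Cauchy--Schwarz inequality gives $P_1(\mathcal A)^2\le\mathcal IP_0(\mathcal A)$. So one of two alternatives holds. Either $P_0(\mathcal A)\ge1/(4\mathcal I)$, and the mean squared error at $f_0$ is at least $\delta^2/(4\mathcal I)$. Or $P_1(\mathcal A)\le1/2$, and the mean squared error at one of the perturbed densities is at least a constant multiple of $\delta^2$.

For (a), take $J=\lfloor bn^{2/(4s+1)}\rfloor$ with $b$ a small constant. Then $hJ$ is small because $s\ge9/4$, $\mathcal I$ is bounded, and $\delta^2\asymp n^{-2\beta(s)}$. Either alternative gives the result.

For (b), take $J=\lceil(bn^2/\log n)^{1/(4s+1)}\rceil$ with $b$ a large constant. Then $hJ\to0$, $\mathcal I\le n^{c'/b}$ and $\delta^2\asymp(n^{-2}\log n)^{\beta(s)}$. If $2\beta(s)+c'/b<1$, the first alternative contradicts the hypothesis for large $n$. The second therefore holds.
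\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barreiro-Ures, D., Cao, R., Francisco-Fern\'andez, M. and Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. \emph{Biometrika} 108, 981--988. arXiv:2401.17987.

Bhattacharya, A. and Hart, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a} A 50, 381--393.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. \emph{Biometrika} 71, 353--360.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. \emph{Ann. Statist.} 19, 1883--1905.

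Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. \emph{J. Am. Statist. Assoc.} 119, 297--307.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24, 1106--1125.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. \emph{Ann. Statist.} 20, 2057--2070.

Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. \emph{Probab. Theory Relat. Fields} 74, 567--581.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. \emph{Probab. Theory Relat. Fields} 90, 149--173.

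Hall, P., Marron, J. S. and Park, B. U. (1992). Smoothed cross-validation. \emph{Probab. Theory Relat. Fields} 92, 1--20.

Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. \emph{Biometrika} 96, 175--186.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. \emph{Biometrika} 78, 263--269.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Houdr\'e, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for $U$-statistics of order two. In \emph{Stochastic Inequalities and Applications}, 55--69. Birkh\"auser.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Marron, J. S. (1987). Partitioned cross-validation. \emph{Econometric Rev.} 6, 271--283.

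Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. \emph{Scand. J. Statist.} 9, 65--78.

Savchuk, O. Y., Hart, J. D. and Sheather, S. J. (2010). Indirect cross-validation for density estimation. \emph{J. Am. Statist. Assoc.} 105, 415--423.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Am. Statist. Assoc.} 66, 524--533.

Su, Y., Ye, M., Wang, Y., Guo, J. and Liu, Y. (2026). Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469.

Wang, Q. and Lindsay, B. G. (2015). Improving cross-validated bandwidth selection using subsampling-extrapolation techniques. \emph{Comput. Statist. Data Anal.} 89, 51--71.

\endgroup
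\end{document}
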